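\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newenvironment{smallbmatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lem]{Remark}

\title{On stable DAEs and their dissipative Hamiltonian form:\\ a proof without canonical forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
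\maketitle

\begin{abstract}
Gernandt and Haller characterized the stability of real square linear time-invariant differential-algebraic equations (DAEs) by regularity of the pencil together with a generalized Lyapunov inequality on the system space. From a solution of this inequality they obtained a dissipative Hamiltonian (dH) form on that space. We give a short, self-contained proof of both results, for arbitrary index. A dimension count on the system space takes the place of the quasi Kronecker form, and the Lyapunov function is given by a single formula. The pseudo-inverse in the dH form has to be taken on the system space, as an example of size two shows.
\end{abstract}

\section{Introduction}

This note is about linear differential-algebraic equations (DAEs)
\begin{equation}\label{dae}
\ddt Ex(t)=Ax(t),\qquad E,A\in\R^{n\times n},
\end{equation}
which are called \emph{stable} if every smooth solution is bounded for $t\geq0$. The equation is a \emph{dissipative Hamiltonian DAE} (dH DAE) if
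\begin{equation}\label{dH}
A=(J-R)Q,\qquad J=-J^T,\quad R\geq0,\quad Q^TE=E^TQ\geq0
\end{equation}
for some $J,R,Q\in\R^{n\times n}$, see \cite{MMW18,MU22}.

The main result of Gernandt and Haller \cite[Props.~3.2 and~3.4]{GH21} links the two notions. It states that stability is equivalent to a condition on the eigenvalues of a regular pencil, and also to regularity together with a Lyapunov inequality on the \emph{system space} $\V$ of consistent initial values. Moreover, a solution of the inequality yields \eqref{dH} on $\V$. Their proof transforms $sE-A$ to quasi Kronecker form \cite{BT12}, reads off $\V$ from the four types of blocks, excludes the singular blocks, and applies Lyapunov's theorem for ordinary differential equations (ODEs).

Our aim is to prove this result directly from the definition of $\V$. Derivatives of solutions are solutions, so $A\V\subseteq E\V$. If $\mu E-A$ is invertible, it therefore embeds $\V$ into $E\V$. Hence $E$ is injective on $\V$, and \eqref{dae} is an ODE there. Singular pencils need no analysis, since a nonzero $v\in\ker(E-A)$ gives the unbounded solution $e^tv$. Apart from basic linear algebra, we use only the matrix exponential and the decomposition into generalized eigenspaces. In particular, the ODE case is proved and not quoted.

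The closest earlier approach is that of Owens and Debeljkovic \cite{OD85}, who treat asymptotic stability by a Lyapunov equation on $\V$; see \cite{Sty02} for related equations. There, and in \cite{BIT12}, $\V$ is obtained as the limit of a sequence of subspaces going back to Wong \cite{Won74}. In \cite{BIT12} a second sequence supplies a complement which decouples the pencil, and in \cite{CMR76} the reduction to an ODE is carried out with the Drazin inverse. The content of our Lemma~\ref{lem:ode} is known from this theory, as is the fact that $\V$ is the largest subspace $\U$ with $A\U\subseteq E\U$. The simplification lies in the derivation, which needs no iteration, no index, no decoupling and no nilpotent part. The integral in our Lyapunov function is the classical Gramian. The splitting of $AQ^{-1}$ into its skew-symmetric and symmetric parts is also standard, see \cite{GS17,GH21}, and \cite{MR26} for dH factorizations of semigroup generators.

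Section~\ref{sec:pre} fixes the notation. The main result is stated and proved in Section~\ref{sec:stab}, as Propositions~\ref{prop:main} and~\ref{prop:dH}. Section~\ref{sec:cons}, which is not needed for that proof, derives two further statements of \cite{GH21} for regular pencils.

\section{Preliminaries}\label{sec:pre}

We write $[E,A]\in\Sigma_n$ for the DAE \eqref{dae}. The pencil $sE-A$ is \emph{regular} if $\det(sE-A)$ is not the zero polynomial. The complex zeros of this polynomial are the \emph{eigenvalues} and form the set $\sigma(E,A)$. An eigenvalue $\lambda$ is \emph{semi-simple} if its multiplicity as a zero equals the dimension of $\ker(\lambda E-A)\subseteq\C^n$. The open left half-plane is denoted by $\C_-$.

The \emph{behavior} and the \emph{system space} of $[E,A]$ are the vector spaces
\[
\Bf\coloneqq\{x\in C^\infty(\R,\R^n)\mid E\dot x=Ax\},\qquad
\V\coloneqq\{x(0)\mid x\in\Bf\}.
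\]
Thus $[E,A]$ is stable if $\sup_{t\geq0}\|x(t)\|<\infty$ for each $x\in\Bf$. We put $\V_\C\coloneqq\V+i\V$ and extend real linear maps complex linearly.

For a subspace $\Lc\subseteq\R^n$, the relation $M=_\Lc N$ means that $M$ and $N$ agree on $\Lc$. For symmetric $M$, we write $M>_\Lc0$ if $v^TMv>0$ for all $v\in\Lc\setminus\{0\}$, and we use $\geq_\Lc$ and $\leq_\Lc$ in the same way. The orthogonal projector onto $\V$ is denoted by $P$. The Moore--Penrose inverse $M^\dagger$ has range $(\ker M)^\perp$ and kernel $(\ran M)^\perp$. The products $M^\dagger M$ and $MM^\dagger$ are the orthogonal projectors onto $(\ker M)^\perp$ and $\ran M$, respectively.

\section{Stable DAEs and their dH form}\label{sec:stab}

We begin with the ODE on the system space.

\begin{lem}\label{lem:ode}
Let $[E,A]\in\Sigma_n$ with $sE-A$ regular. Then $E$ is injective on $\V$, and there is a linear map $F:\V\to\V$ with the following properties.
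\begin{itemize}
\item[\rm(i)] $Av=EFv$ for all $v\in\V$, and $\Bf=\{t\mapsto e^{tF}v\mid v\in\V\}$.
\item[\rm(ii)] $\ker(\lambda E-A)=\ker(\lambda I-F)$ for all $\lambda\in\C$, and $\det(sE-A)$ is a nonzero constant multiple of $\det(sI-F)$.
\end{itemize}
\end{lem}

\begin{proof}
The translates and the derivative of any $x\in\Bf$ belong to $\Bf$. Hence $x$ takes its values in $\V$, and $Ax(0)=E\dot x(0)$ shows $A\V\subseteq E\V$. Choose $\mu\in\R$ with $\mu E-A$ invertible. Then $(\mu E-A)\V\subseteq E\V$ gives $\dim\V\leq\dim E\V$, so $E:\V\to E\V$ is bijective. Put $F\coloneqq(E|_\V)^{-1}A|_\V$. Every smooth $\V$-valued function satisfies $E\dot x-Ax=E(\dot x-Fx)$, which proves~(i).

For (ii) we use that, for all $\lambda\in\C$ and $w\in\C^n$,
\begin{equation}\label{key}
(\lambda E-A)w\in E\V_\C\quad\Longrightarrow\quad w\in\V_\C.
\end{equation}
Indeed, $\U\coloneqq\V_\C+\C w$ then satisfies $A\U\subseteq E\U$. Choosing preimages on a basis, we find a linear $G:\U\to\U$ with $A=EG$ on $\U$. So $e^{tG}w$ solves \eqref{dae}, and its real and imaginary parts show that $w\in\V_\C$.

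By \eqref{key}, $\ker(\lambda E-A)$ lies in $\V_\C$, where $\lambda E-A=E(\lambda I-F)$. This gives the equality of the kernels. Furthermore, \eqref{key} says that the map $\C^n/\V_\C\to\C^n/E\V_\C$ induced by $\lambda E-A$ is injective for every $\lambda$. Complete a basis of $\V$, and its image under $E$, to two bases of $\R^n$. In these bases $sE-A$ is block triangular, and its square diagonal blocks represent $sI-F$ and the induced map. The determinant of the second block is a polynomial without complex zeros, hence a nonzero constant.
\end{proof}

The first part of the main result is the following characterization, which is \cite[Prop.~3.2]{GH21}.

\begin{prop}\label{prop:main}
For $[E,A]\in\Sigma_n$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $[E,A]$ is stable.
\item[\rm(b)] $sE-A$ is regular, and some symmetric $X\in\R^{n\times n}$ satisfies $X>_{E\V}0$, $X(E\V)=E\V$ and
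\begin{equation}\label{lyap}
A^TXE+E^TXA\leq_\V0.
\end{equation}
\item[\rm(c)] $sE-A$ is regular, $\sigma(E,A)\subseteq\overline{\C_-}$, and every eigenvalue in $i\R$ is semi-simple.
\end{itemize}
In {\rm(b)} one can choose $X>0$.
\end{prop}

\begin{proof}
For symmetric $X$ and $x\in\Bf$ we have
\begin{equation}\label{balance}
\ddt\,(Ex)^TX(Ex)=x^T(A^TXE+E^TXA)x.
\end{equation}

(a)$\Rightarrow$(c). If $v\in\R^n$ and $Ev=Av$, then $e^tv$ is a solution, so $v=0$. Thus $sE-A$ is regular, and by Lemma~\ref{lem:ode}\,(i), $e^{tF}w$ is bounded on $[0,\infty)$ for all $w\in\V_\C$. If $(F-\lambda I)^2w=0$, then
\[
e^{tF}w=e^{\lambda t}\big(w+t(F-\lambda I)w\big).
\]
Boundedness forces $w=0$ if $\re\lambda>0$, and $(F-\lambda I)w=0$ if $\re\lambda=0$. So the eigenvalues of $F$ lie in $\overline{\C_-}$, and those in $i\R$ are semi-simple. Lemma~\ref{lem:ode}\,(ii) gives~(c).

(c)$\Rightarrow$(b). By Lemma~\ref{lem:ode}\,(ii), the generalized eigenspaces of $F$ split each $v\in\V$ as
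\[
v=v_-+\sum_{\lambda}v_\lambda,\qquad Fv_\lambda=\lambda v_\lambda.
\]
Here $\lambda$ runs through the eigenvalues in $i\R$, and $v_-$ collects the components for the eigenvalues in $\C_-$. Since $e^{tF}v_-$ decays exponentially,
\begin{equation}\label{energy}
H(v)\coloneqq\sum_\lambda\|v_\lambda\|^2+\int_0^\infty\|e^{\tau F}v_-\|^2\,{\rm d}\tau
\end{equation}
is a positive definite quadratic form on $\V$. Replacing $v$ by $e^{tF}v$ leaves the sum unchanged and moves the lower limit of the integral to $t$. Hence $H$ is nonincreasing along solutions. As $E:\V\to E\V$ is bijective, $H(v)=(Ev)^TX(Ev)$ for a symmetric positive definite map $X:E\V\to E\V$. Extend $X$ by the identity on $(E\V)^\perp$. Then $X>0$, $X(E\V)=E\V$, and \eqref{balance} at $t=0$ gives \eqref{lyap}.

(b)$\Rightarrow$(a). As $E$ is injective on $\V$, the form $(Ev)^TX(Ev)$ is positive definite on $\V$. Every solution stays in $\V$, and by \eqref{balance} and \eqref{lyap} the form is nonincreasing along it. So the solution is bounded for $t\geq0$.
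\end{proof}

The second part is the dH form on the system space. It corresponds to \cite[Prop.~3.4]{GH21}, with the pseudo-inverse specified as explained in Remark~\ref{rem:pinv}.

\begin{prop}\label{prop:dH}
Let $[E,A]\in\Sigma_n$ be stable, let $X$ be any matrix as in Proposition~\ref{prop:main}\,{\rm(b)}, and put $Q\coloneqq XE$. Then $K\coloneqq A(QP)^\dagger$ satisfies $KQ=_\V A$. For every $K\in\R^{n\times n}$ with this property, the matrices
\begin{equation}\label{JR}
J\coloneqq\tfrac12(K-K^T),\qquad R\coloneqq-\tfrac12(K+K^T)
\end{equation}
fulfill
\[
A=_\V(J-R)Q,\qquad J=-J^T,\qquad R\geq_{E\V}0,\qquad Q^TE=E^TQ>_\V0.
\]
For $K=A(QP)^\dagger$ one even has $R\geq0$ on $\R^n$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:ode} and $X(E\V)=E\V$, the matrix $Q$ maps $\V$ bijectively onto $E\V$. Hence $\ker QP=\V^\perp$ and $(QP)^\dagger QP=P$, so $A(QP)^\dagger Q=_\V A$.

Now let $KQ=_\V A$. The first two relations follow from \eqref{JR}, and the last one from $Q^TE=E^TXE$. For $v\in\V$, \eqref{lyap} gives
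\[
(Qv)^TR(Qv)=-(Qv)^TKQv=-v^TE^TXAv\geq0,
\]
which is $R\geq_{E\V}0$. Finally, $K=A(QP)^\dagger$ vanishes on $(E\V)^\perp$ and has its range in $A\V\subseteq E\V$. For this $K$, therefore, $z^TRz$ depends only on the orthogonal projection of $z$ onto $E\V$.
\end{proof}

\begin{rem}\label{rem:pinv}
In \cite[Prop.~3.4]{GH21} the choice is $K=AQ^\dagger$, and the proof relies on $Q^\dagger Q=_\V I$. Whenever this identity holds, for instance for a pencil in quasi Kronecker form, that choice is covered by Proposition~\ref{prop:dH}. In general, however, $Q^\dagger$ cannot be read as the Moore--Penrose inverse on all of $\R^n$. For
\[
E=\begin{smallbmatrix}1&0\\0&0\end{smallbmatrix},\qquad
A=\begin{smallbmatrix}0&1\\-1&-1\end{smallbmatrix},\qquad
v=\begin{smallbmatrix}1\\-1\end{smallbmatrix},
\]
the solutions are the multiples of $e^{-t}v$, so the DAE is stable and $\V=\R v$. Every admissible $X$ leads to $Q=\diag(\xi,0)$ with $\xi>0$, and then
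\[
AQ^\dagger Qv=\begin{smallbmatrix}0\\-1\end{smallbmatrix}\neq\begin{smallbmatrix}-1\\0\end{smallbmatrix}=Av.
\]
Taking the pseudo-inverse of the restriction $QP$ removes the problem in all coordinates.
\end{rem}

\section{Geometric dH DAEs and systems with inputs}\label{sec:cons}

We first recover the sufficient conditions for stability in \cite[Prop.~5.1\,(b), Cor.~5.2]{GH21}. They concern the geometric framework of \cite{SM18}, in which two subspaces $\Dc,\Lc\subseteq\R^n\times\R^n$ are composed to
\[
\Dc\Lc\coloneqq\{(x,z)\mid (x,e)\in\Lc\text{ and }(e,z)\in\Dc\text{ for some }e\in\R^n\}.
\]
Regularity is assumed here; the criteria for it in \cite{GH21} are not reproved.

\begin{cor}\label{cor:geo}
Let $\Dc$ satisfy $e^Tz\leq0$ for all $(e,z)\in\Dc$. Let $\Lc=\ran\begin{smallbmatrix}L_1\\L_2\end{smallbmatrix}$ have dimension $n$, where $L_1,L_2\in\R^{n\times n}$, $L_1^TL_2=L_2^TL_1\geq0$ and $\ker L_2\subseteq\ker L_1$. If $sE-A$ is regular and $\ran\begin{smallbmatrix}E\\A\end{smallbmatrix}=\Dc\Lc$, then $[E,A]$ is stable. In particular, a regular dH DAE \eqref{dH} with $\ker Q\subseteq\ker E$ is stable.
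\end{cor}

\begin{proof}
The assumptions on $\Lc$ imply that $L_2$ is invertible and that $M\coloneqq L_1L_2^{-1}$ is symmetric with $M\geq0$. For each $v\in\V$ there is an $e$ with $Ev=Me$ and $e^TAv\leq0$. Thus $A\V\subseteq E\V\subseteq\ran M$, and $X\coloneqq M^\dagger$ satisfies $X>_{E\V}0$ and
\[
(Ev)^TXAv=e^TMM^\dagger Av=e^TAv\leq0.
\]
The proof of (b)$\Rightarrow$(a) applies, since it does not use $X(E\V)=E\V$.

For the last claim, regularity gives $\ker Q\subseteq\ker E\cap\ker A=\{0\}$. So we may take $L_1=E$, $L_2=Q$ and the graph of $J-R$ as $\Dc$.
\end{proof}

One more term in \eqref{energy} gives the port-Hamiltonian form of \cite[Prop.~4.3]{GH21}, again with the pseudo-inverse taken on $\V$. Stabilizability is not needed for it. The matrices $X_1,X_2$ below are not claimed to solve the Bernoulli equations used in \cite{GH21}.

\begin{cor}\label{cor:pH}
Let $sE-A$ be regular, and let every eigenvalue in $i\R$ be semi-simple. Then there are symmetric $X_1,X_2\geq0$ such that $Q\coloneqq(X_2-X_1)E$ and the matrices \eqref{JR} with $K\coloneqq A(QP)^\dagger$ satisfy
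\[
A=_\V(J-R)Q,\qquad J=-J^T,\qquad R\geq0,\qquad Q^TE=E^TQ.
\]
\end{cor}

\begin{proof}
Each $v\in\V$ now has a further component $v_+$, belonging to the eigenvalues in the open right half-plane. Define $H$ by \eqref{energy} and put $H_+(v)\coloneqq\int_{-\infty}^0\|e^{\tau F}v_+\|^2\,{\rm d}\tau$. The form $H_+$ is a positive definite function of $v_+$, and $H$ is a positive definite function of $v-v_+$. So $H-H_+$ is nondegenerate on $\V$. It is nonincreasing along solutions, because $H_+$ is nondecreasing.

Write $H_+(v)=(Ev)^TX_1(Ev)$ and $H(v)=(Ev)^TX_2(Ev)$ with symmetric $X_1,X_2\geq0$ vanishing on $(E\V)^\perp$. Then $X\coloneqq X_2-X_1$ satisfies $X(E\V)=E\V$ and \eqref{lyap}. The proof of Proposition~\ref{prop:dH} applies, as it uses positivity of $X$ only for $Q^TE>_\V0$.
\end{proof}

For any $B\in\R^{n\times k}$, the system $\ddt Ex=(J-R)Qx+Bu$ with output $y=B^TQx+u$ is then port-Hamiltonian in the sense of \cite{GH21}, which allows $Q^TE$ to be indefinite. Its right-hand side agrees with $Ax+Bu$ on $\V\times\R^k$.

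\section{Conclusion}

The Lyapunov characterization of stable DAEs and their dH form on the system space follow from two elementary facts. The inclusion $A\V\subseteq E\V$ turns a regular DAE into an ODE by a dimension count, and the implication \eqref{key} shows that this ODE carries all eigenvalues of the pencil with their multiplicities. The matrices $X$, $Q$, $J$ and $R$ are then obtained from the quadratic form \eqref{energy}, in the given coordinates and for any index.

\end{document}
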